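# Efficient Eigenvector-Assisted Inference for Exchangeable Signal-Plus-Noise Matrices of Arbitrary Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse-variance weighting improves the spectral embedding when the signal matrix has exactly low rank and the noise variances are known. This paper determines what can be achieved when neither is true. We study exchangeable signal-plus-noise matrices whose mean is a fixed bounded kernel with a gap after its $d$th largest eigenvalue. The variance kernel is unknown, apart from a bound on the ratio of its extremes. The noise obeys a moment condition, which for graphs asks that the average degree grow faster than $\log n$. For a row of the $d$-dimensional population embedding, we find the local asymptotic minimax covariance against perturbations of that row's latent position. It is governed by the null space of the kernel operator. The spectral embedding attains it when the operator is injective, and can otherwise miss it by an arbitrarily large factor. We then construct one polynomial-time estimator that attains the bound for every such pair of kernels, with no condition on rank, eigenvalue decay or smoothness. Its generalized posterior credible sets have asymptotically correct coverage. The estimator uses all eigenvectors above the noise level, and we show in dense Gaussian models that a threshold of larger order can fail.

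*Keywords:* adaptive estimation, generalized Bayesian inference, graphon, infinite-rank kernel, semiparametric efficiency, spectral embedding

## 1 Introduction

### 1.1 Background

The spectral embedding represents each row of a noisy symmetric matrix by its coordinates in the $d$ leading scaled eigenvectors. It makes no use of heteroskedasticity. When the mean matrix has rank exactly $d$, its covariance can be reduced by regressing each row on those eigenvectors with inverse-variance weights. Xie and Xu (2023) proved this for random dot product graphs. Xie and Wu (2022) extended it to general noise with a known variance function and added calibrated generalized posteriors.

In applications, rank $d$ is only a working model. The spectral embedding tolerates this, since it remains asymptotically normal around the embedding of the mean matrix (Tang and Cape, 2025). The weighted refinements do not, because weighting destroys the orthogonality between retained and omitted eigenvectors. Retaining more eigenvectors is not an obvious remedy. A kernel of infinite rank always has signal directions below the noise level, and these cannot be estimated consistently.

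This raises two questions. Without the low-rank assumption, what is the smallest achievable covariance? And can it be reached without knowing the rank or the variances?

### 1.2 Overview

We answer both questions for matrices sampled from a mean kernel $m$ and a variance kernel $s$. We assume that $m$ is bounded and has an eigengap at $d$, that $s$ is bounded above and below, and a moment condition on the noise (Assumption 1). The estimator needs an upper bound on $\sup s/\inf s$ (Assumption 2). Both kernels are fixed as $n\to\infty$.

Let $T$ be the integral operator of $m$, with leading eigenpairs $(\lambda_k,\phi_k)$, and put $\psi=(\lambda_k^{-1/2}\phi_k)_{k\le d}$.

(a) For a row with latent variable $u$, the efficiency bound against perturbations of its latent position is
$$V(u)=\min_{f:\ T(f-\psi)=0}\ \int s(u,v)f(v)f(v)^{\mathrm T}\,dv ,$$
where the minimum is in the positive semidefinite order (Theorem 4.1).

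(b) The spectral embedding corresponds to $f=\psi$. We characterize when it is efficient. It always is when $T$ is injective. In a sparse random dot product graph of rank $d$, it is efficient for almost all rows only if the graph is a $d$-block stochastic block model (Corollary 4.2).

(c) One estimator attains $V(u)$ for all admissible $m$ and $s$. Neither kernel needs to be continuous or to have any rate of eigenvalue decay (Theorem 4.3).

(d) The estimator keeps eigenvectors down to the noise level. A threshold of larger order can fail even when the variances are known (Proposition 4.5).

(e) The associated generalized posterior is asymptotically calibrated (Theorem 4.6).

Statement (c) is unusual because semiparametric efficiency normally requires enough smoothness to make a bias negligible. Here the bias is a product of two factors. The first is the size of an omitted eigenvalue, which is at most of the order of the noise. The second is an overlap that tends to zero, although at no particular rate. Theorem 4.4 makes this precise.

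### 1.3 Related work

The closest results are those of Xie and Wu (2022) and Tang and Cape (2025). Xie and Wu assume exact rank $d$, and show that known inverse variances are the best weights within their class of estimating equations. They allow deterministic latent positions and give remainder rates, which we do not. Tang and Cape prove row-wise normality of the spectral embedding for kernels of infinite rank. Their results describe the spectral embedding itself, and do not concern efficiency bounds.

Efficiency results for low-rank models include Xie (2021), Xie and Xu (2023), Chernozhukov et al. (2023), Huang and Gu (2026), and Li et al. (2026). Choi et al. (2023) and Taing and Levin (2026) study a wrongly chosen dimension in a low-rank model. To our knowledge, no efficiency bound or efficient estimator was available for the rows of the embedding under a general kernel.

Several ingredients are classical:

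- Optimal instruments and estimated weights go back to Carroll (1982), Chamberlain (1987) and Robinson (1987).
- Corollary 4.2(a) is an operator version of the condition under which ordinary and generalized least squares agree (Kruskal, 1968).
- Infinite-dimensional latent positions are as in Lei (2021), and thresholding at the noise level is as in Chatterjee (2015).
- The tuning rule is a form of the method of Lepski (1991).
- Expansions in self-avoiding paths are familiar from random graph theory (Massoulié, 2014).
- The generalized posterior follows Chernozhukov and Hong (2003) and Xie and Wu (2022).

### 1.4 Organization

Section 2 describes the model and Section 3 the estimator. Section 4 states the results, Section 5 evaluates the bound in examples, and Section 6 discusses limitations. All proofs are in the appendices.

**Notations.** For a function $g$ on $[0,1]$ and latent variables $\xi_1,\dots,\xi_n$, write $[g]=n^{-1/2}(g(\xi_j))_{j\le n}$. This is an $n\times d$ matrix when $g$ takes values in $\mathbb R^d$. For a function of two variables, $g_u=g(u,\cdot)$. The symbol $\|\cdot\|$ denotes the Euclidean, spectral or $L^2$ norm, $\|\cdot\|_F$ the Frobenius norm, and $\circ$ the entrywise product. We write $a\simeq b$ if $\|a-b\|_F\to0$ in probability, and w.p.a.1 for "with probability approaching one". The symbol $\mathbb E_\xi$ denotes expectation given $\xi=(\xi_1,\xi_2,\dots)$. Constants $C$ do not depend on $n$.

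## 2 Signal-Plus-Noise Matrix Models of Arbitrary Rank

Let $\xi_1,\xi_2,\dots$ be unobserved, independent and uniform on $[0,1]$. We observe a symmetric $n\times n$ matrix $A=P+E$ with zero diagonal. Given $\xi$, the entries $(A_{ij})_{i<j}$ are independent, and the law of $A_{ij}$ depends only on $n$ and the unordered pair $\{\xi_i,\xi_j\}$. With $P=\mathbb E_\xi A$, we suppose that for $i\ne j$,
$$P_{ij}=\rho_n\,m(\xi_i,\xi_j),\qquad \mathbb E_\xi E_{ij}^2=\rho_n\,s_n(\xi_i,\xi_j).$$
Here $\rho_n\in(0,1]$, and $m$ is bounded, symmetric, measurable and free of $n$. The noise level is
$$\sigma=(n\rho_n)^{1/2}.$$

**Example 1 (Graphon model).** Take $A_{ij}\sim\mathrm{Bernoulli}\{\rho_nm(\xi_i,\xi_j)\}$, so that $s_n=m(1-\rho_nm)$. This covers latent position graphs with independent, identically distributed positions in any Euclidean space.

**Example 2 (Real-valued data).** Take $\rho_n=1$, and let the noise have an arbitrary variance kernel $s_n=s$, unrelated to $m$.

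Let $Tg(u)=\int m(u,v)g(v)\,dv$. Denote its nonzero eigenvalues by $\lambda_k$, with the $d$ largest listed first in decreasing order. The orthonormal eigenfunctions $\phi_k$ are bounded because $m$ is. Define
$$\mathcal R=\overline{\mathrm{span}}\{\phi_k\},\qquad \mathcal K=\mathcal R^\perp=\ker T,\qquad \chi=(\lambda_k^{1/2}\phi_k)_{k\le d},\qquad \psi=(\lambda_k^{-1/2}\phi_k)_{k\le d}.$$

An *embedding* of a symmetric matrix is an $n\times d$ matrix $X$ such that $XX^{\mathrm T}$ is the part of its spectral decomposition belonging to the $d$ largest eigenvalues. The estimand $X_0$, with rows $x_{0i}$, is the embedding of $P$ closest to $\sigma[\chi]$ in Frobenius norm. If $m$ has rank $d$, Lemma A.2 gives $X_0\simeq\sigma[\chi]$, the usual matrix of latent positions $\rho_n^{1/2}\chi(\xi_i)$.

The spectral embedding $\widetilde X$, with rows $\widetilde x_i$, is an embedding of $A$. The alignment $W$ is the orthogonal matrix minimizing $\|\widetilde XW-X_0\|_F$.

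## 3 Eigenvector-Assisted Estimation Framework

### 3.1 The estimating equation

Put $\widetilde Z=\widetilde X(\widetilde X^{\mathrm T}\widetilde X)^{-1}$, and let $A_i$ be the $i$th column of $A$. Then $\widetilde x_i=\widetilde Z^{\mathrm T}A_i$. We replace $\widetilde Z$ by a row-specific instrument. The only inputs are $A$, $d$ and a constant $\kappa\geq1$.

*Step 1: eigenvectors.* Set $\tau=3\max_i\|A_i\|$. Let $\widehat U$ contain orthonormal eigenvectors of $A$ for all eigenvalues of modulus greater than $\tau$. Write $\Pi=\widehat U\widehat U^{\mathrm T}$.

*Step 2: variances.* Let $B^{\langle q\rangle}$ denote a best rank-$q$ approximation of $B$, with $q=\lceil\sqrt{\log n}\rceil$. Form
$$(A\circ A)^{\langle q\rangle}-A^{\langle q\rangle}\circ A^{\langle q\rangle},$$
and let $\widehat\nu$ be the average of its entries. Clip the entries to $[\widehat\nu/\kappa,\kappa\widehat\nu]$ to obtain $\widehat S$. Put $D_l=\mathrm{diag}(\widehat S_{l1},\dots,\widehat S_{ln})$.

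*Step 3: weighted regressions.* For each $l$, let
$$\widehat F_l=D_l^{-1}\widehat U(\widehat U^{\mathrm T}D_l^{-1}\widehat U)^{-1}\widehat U^{\mathrm T}\widetilde Z. \tag{3.1}$$
Thus $\widehat F_l^{\mathrm T}A_i$ is obtained by regressing $A_i$ on $\widehat U$ with the weights of row $l$, and embedding the fitted vector.

*Step 4: pooling.* Our bias bound applies to weights shared by many rows, so we average over rows with similar variances. For $t=1,\dots,n$, define
$$\widehat\delta_{il}=\frac1{n\widehat\nu^2}\sum_j(\widehat S_{ij}-\widehat S_{lj})^2,\qquad
\widehat\omega^{(t)}_{il}=\frac{e^{-t\widehat\delta_{il}}}{n^{-1}\sum_{l'}e^{-t\widehat\delta_{il'}}},\qquad
\widehat F_i^{(t)}=\frac1n\sum_l\widehat\omega_{il}^{(t)}\widehat F_l .$$
Let $\widehat X^{(t)}$ have rows $(\widehat F_i^{(t)})^{\mathrm T}A_i$.

*Step 5: selection.* Put
$$\widehat r_t^{\,2}=\sum_i\|D_i^{1/2}(\widehat F_i^{(t)}-\widehat F_i)\|_F^2,\qquad R_t=\widehat r_t+1/t.$$
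Let $\bar t\le n$ be the largest integer such that $\|\widehat X^{(t)}-\widehat X^{(t')}\|_F\le R_t+R_{t'}$ for all $t,t'\le\bar t$. Let $\hat t$ be the first minimizer of $R_t$ over $t\le\bar t$. The estimator is $\widehat X=\widehat X^{(\hat t)}$, with rows $\widehat x_i$.

Write $F_i^*=\widehat F_i^{(\hat t)}$. Since $(F_i^*)^{\mathrm T}\widetilde X=I_d$, the row $\widehat x_i$ solves the estimating equation
$$(F_i^*)^{\mathrm T}(A_i-\widetilde Xx)=0. \tag{3.2}$$

If $\widehat\nu\le0$, or fewer than $d$ eigenvalues exceed $\tau$, we return a fixed default value. Under the assumptions below, this has probability tending to zero. Ties between eigenvalues are broken after a uniformly random relabeling of the indices, which preserves exchangeability.

### 3.2 Generalized Bayesian estimation

Let $\widehat V_i=n(F_i^*)^{\mathrm T}D_iF_i^*$. The generalized method of moments criterion for (3.2), and its posterior under a prior density $\pi$, are
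$$\ell_{in}(x)=-\frac n2(x-\widehat x_i)^{\mathrm T}\widehat V_i^{-1}(x-\widehat x_i),\qquad \pi_{in}(x\mid A)\propto e^{\ell_{in}(x)}\pi(x). \tag{3.3}$$

## 4 Main Results

### 4.1 The efficiency bound

**Assumption 1 (Sampling model).**

(i) $\lambda_d>0$, and $\lambda_d>\lambda_k$ for all $k>d$.

(ii) $s_n\to s$ uniformly, and $0<\inf s\le\sup s<\infty$.

(iii) $\mathbb E_\xi E_{ij}^4\le C\rho_n$. There are numbers $b_n\ge1$ with $b_n^2\log n=o(n\rho_n)$ such that $\mathbb P(|E_{ij}|>b_n\mid\xi)=o(n^{-2})$ uniformly.

In Example 1, (ii) and (iii) hold if $\inf m>0$, $\rho_n\to\rho$ with $\rho\sup m<1$, and $n\rho_n/\log n\to\infty$. In Example 2, (iii) holds if the noise has uniformly bounded moments of some order greater than four.

Let $\gamma_u$ be the coordinatewise orthogonal projection of $\psi$ onto $\mathcal K$ in $L^2(s_u(v)\,dv)$, and put $f_u=\psi-\gamma_u$. Equivalently, $f_u$ is the unique function with
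$$f_u-\psi\in\mathcal K^d,\qquad s_uf_u\in\mathcal R^d. \tag{4.1}$$
Define
$$V(u)=\int s_uf_uf_u^{\mathrm T},\qquad V_0(u)=\int s_u\psi\psi^{\mathrm T}=V(u)+\int s_u\gamma_u\gamma_u^{\mathrm T}. \tag{4.2}$$
By Pythagoras' theorem, $V(u)$ is the minimum displayed in Section 1.2. It is positive definite, because it dominates $(\inf s)\int\psi\psi^{\mathrm T}$. The matrix $V_0(\xi_i)$ is the asymptotic covariance of the $i$th row of the spectral embedding (Lemmas A.3 and A.4).

We now define local alternatives. Work conditionally on $\xi$, and call the law of $A$ in Section 2 $\mathbb P_0$. Let $E^\circ_{ij}$ be the centered version of $E_{ij}1(|E_{ij}|\le b_n)$. Let $\mathcal H$ be the set of finite linear combinations of the $\phi_k$. For $h\in\mathcal H$ and large $n$, set
$$\frac{d\mathbb P_h}{d\mathbb P_0}=\prod_{j\ge2}\{1+h(\xi_j)\zeta_j\},\qquad \zeta_j=\frac{\rho_nE_{1j}^\circ}{\sigma\,\mathbb E_\xi(E^\circ_{1j}E_{1j})}. \tag{4.3}$$

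This adds $(\rho_n/n)^{1/2}h(\xi_j)$ to the mean of $A_{1j}$. The full latent position of index $j$ is the sequence $(\rho_n^{1/2}|\lambda_k|^{1/2}\phi_k(\xi_j))_k$. So (4.3) moves finitely many coordinates of the first position by $O(n^{-1/2})$. In Example 1, $\mathbb P_h$ is exactly the Bernoulli graph with that vertex moved. In general the shape of the noise law also changes, as is appropriate when it is unknown.

Let $x_{01}(h)$ be the first row of the embedding of the new mean matrix that is closest to $X_0$.

**Theorem 4.1 (Efficiency bound).** *Under Assumption 1, the following holds for almost every $\xi$. Let $\widehat\theta_n$ be any estimators, possibly depending on $\xi$, $m$ and $\mathbb P_0$. Let $\ell\ge0$ be continuous, symmetric and quasi-convex. Then*
$$\sup_{I\subset\mathcal H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}\ \mathbb E_h\,\ell\big[\sqrt n\{\widehat\theta_n-x_{01}(h)\}\big]\ \ge\ \mathbb E\,\ell\big\{\mathrm N_d(0,V(\xi_1))\big\}.$$

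Throughout, "efficient" refers to this bound. As in Xie and Xu (2023), a latent position may move in any latent direction. It is not known to lie on a given curve or in a finite set.

**Corollary 4.2 (When the spectral embedding is efficient).** *Suppose Assumption 1 holds.*

*(a) $V_0(u)=V(u)$ if and only if $s_u\phi_k\in\mathcal R$ for all $k\le d$. In particular, this holds for every $u$ if $T$ is injective.*

*(b) If $m$ has rank $d$, then $V(u)=(\int\chi\chi^{\mathrm T}/s_u)^{-1}$.*

*(c) In Example 1, let $\rho_n\to0$ and let $m$ have rank $d$. Then $V_0=V$ almost everywhere if and only if $m$ is a stochastic block model with $d$ blocks.*

The matrix in (b) is the optimally weighted covariance of Xie and Wu (2022). It is therefore a bound for all estimators, and not only for their class.

### 4.2 Large sample properties of the estimator

**Assumption 2.** The constant in Step 2 satisfies $\kappa\ge\sup s/\inf s$.

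**Theorem 4.3 (Attainment).** *Suppose Assumptions 1 and 2 hold.*

*(a) In probability,*
$$\frac1n\sum_i\Big\|\sqrt n(W^{\mathrm T}\widehat x_i-x_{0i})-\frac1\sigma\sum_jE_{ij}f_{\xi_i}(\xi_j)\Big\|^2\to0,\qquad
\|\widehat XW-X_0\|_F^2\to\int\operatorname{tr}V(u)\,du.$$

*(b) For each fixed $i$, the conditional law of $\sqrt n(W^{\mathrm T}\widehat x_i-x_{0i})$ given $\xi$ converges weakly to $\mathrm N_d(0,V(\xi_i))$, in probability. Also $W^{\mathrm T}\widehat V_iW\to V(\xi_i)$ in probability.*

*(c) For each $h\in\mathcal H$, the law of $\sqrt n\{W^{\mathrm T}\widehat x_1-x_{01}(h)\}$ under $\mathbb P_h$ converges weakly to $\mathrm N_d(0,V(\xi_1))$, in probability. Here $W$ is still the alignment with $X_0$.*

By (c), the estimator attains the bound of Theorem 4.1 for bounded losses. It does as well as an oracle who knows all other latent positions and all variances.

The main step is the following property of the sample eigenvectors.

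**Theorem 4.4 (Separation at the noise level).** *Under Assumption 1, for every $h\in\mathcal R$ and $g\in\mathcal K$,*
$$(I-\Pi)[h]\simeq0,\qquad \Pi[g]\simeq0,\qquad \sigma^{-1}A(I-\Pi)[g]\simeq\sigma^{-1}E[g].$$

The last relation says that $A(I-\Pi)[g]$ is asymptotically pure noise, although $I-\Pi$ retains the signal directions that are too weak to estimate. It can therefore be subtracted from the spectral embedding to cancel noise without adding first-order bias.

The order of the threshold cannot be increased.

**Proposition 4.5.** *Let $\tau_n$ be deterministic, with $\tau_n/\sqrt n\to\infty$ and $\tau_n=o(n)$. There is a Gaussian model with $\rho_n=d=1$, satisfying Assumption 1, with the following property. If the estimator uses $\tau_n$ in Step 1 and the true values $s(\xi_i,\xi_j)$ in place of $\widehat S_{ij}$, then $\|\widehat XW-X_0\|_F\to\infty$ in probability along a subsequence. In the same model, retaining any fixed number of eigenvectors gives an error of order at least $\sqrt n$.*

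For comparison, the error of the unweighted spectral embedding is $O_P(1)$.

### 4.3 Generalized Bayesian inference

**Theorem 4.6.** *Suppose Assumptions 1 and 2 hold, and $\pi$ is bounded, continuous and positive on $\mathbb R^d$. Fix $i$.*

*(a) The total variation distance between the posterior law of $\sqrt nW^{\mathrm T}(x-\widehat x_i)$ and $\mathrm N_d(0,V(\xi_i))$ tends to zero in probability.*

*(b) Let $x_i^*$ and $\Sigma_i^*$ be the posterior mean and covariance, and let $c_\alpha$ be the $1-\alpha$ quantile of the chi-squared law with $d$ degrees of freedom. Then*
$$\mathbb P\big\{(Wx_{0i}-x_i^*)^{\mathrm T}(\Sigma_i^*)^{-1}(Wx_{0i}-x_i^*)\le c_\alpha\big\}\to1-\alpha.$$

## 5 Examples

**An injective kernel.** In Example 1, let $m(u,v)=\frac12e^{-(u-v)^2}$, and choose any $d$ at which there is an eigengap. The Gaussian function has a positive Fourier transform, so $T$ is injective. The spectral embedding is therefore efficient, although the noise is heteroskedastic. No likelihood-based refinement can lower its local minimax risk.

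**A gain at infinite rank.** In Example 1, let $\rho_n=d=1$ and $m=\frac12+c$. Here $c$ is any symmetric kernel, of any rank, with $\sup|c|<\frac12$ and $c(u,1-v)=-c(u,v)$.

Then $\psi=\sqrt2$, and $s_u=\frac14-c_u^2$ is even about $\frac12$. Even functions of mean zero lie in $\mathcal K$, and constants lie in $\mathcal R$. Hence $f_u=\sqrt2\,s_u^{-1}/\int s_u^{-1}$ satisfies (4.1), and
$$V_0(u)=2\int s_u,\qquad V(u)=2\Big(\int s_u^{-1}\Big)^{-1}.$$
The ratio is arbitrarily large if $|c_u|$ is near $\frac12$ on half of the interval and near zero on the rest.

## 6 Discussion

The gain from weighting does not require low rank. It comes from the null space of the kernel operator, whose elements provide linear statistics that contain noise but no signal. The eigenvectors above the noise level locate this null space accurately enough to realize the whole gain.

The results are pointwise in the kernels and carry no rate. They also rely on the target row following the same latent geometry as the others. If $\mathcal H$ is replaced by the polynomials, so that this row may be perturbed in arbitrary directions, the proof of Theorem 4.1 gives the bound $V_0$ instead. We have not treated growing $d$, vanishing variances or finite-sample performance.

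## Appendix A. Technical Preparations

Assumption 1 is in force throughout. Put $G=E/\sigma$, $Q=P/\sigma$ and $H=A/\sigma=Q+G$. For $i\ne j$,
$$\mathbb E_\xi G_{ij}^2=s_n(\xi_i,\xi_j)/n,\qquad \mathbb E_\xi G_{ij}^4\le C/(n\sigma^2). \tag{A.1}$$
For functions in $L^2([0,1]^2)$ we use versions that are bounded on the diagonal.

Two elementary facts, both proved by truncation, are used repeatedly.

**(F1)** Let $Y_1,\dots,Y_n\ge0$ be exchangeable. If their average is $o_P(1)$, then $Y_1=o_P(1)$. The converse holds if, w.p.a.1, all $Y_i$ are dominated by the corresponding members of a uniformly integrable family.

**(F2)** Suppose an array $(\epsilon_\alpha)$ is bounded by a constant w.p.a.1, and the average of $|\epsilon_\alpha|$ is $o_P(1)$. If $Y_\alpha\ge0$ are uniformly integrable, then the average of $|\epsilon_\alpha|Y_\alpha$ is $o_P(1)$.

### A.1 The threshold and the variance estimate

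**Lemma A.1.** *W.p.a.1, $C^{-1}\sigma\le\tau\le C\sigma$ and $\|E\|\le0.95\,\tau$. If Assumption 2 also holds, then $\widehat\nu/\rho_n\to\nu:=\iint s$ in probability, and*
$$n^{-2}\sum_{i,j}|\widehat S_{ij}/\rho_n-s(\xi_i,\xi_j)|=o_P(1).$$

*Proof.* We use the following bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let $N$ be symmetric, with independent centered entries bounded by $b$ and row sums of variances at most $v^2$. For $0<\epsilon\le1/2$ and $y\geq0$,
$$\mathbb P\{\|N\|\ge2\sqrt2(1+\epsilon)v+y\}\le n\exp\{-y^2/(c_\epsilon b^2)\}.$$

W.p.a.1, no $|E_{ij}|$ exceeds $b_n$. By Cauchy–Schwarz, truncating on this event changes the conditional means of $E_{ij}$, $E_{ij}^2$ and $A_{ij}^2$ by $o(\rho_n^{1/2}/n)$. Let $v^2=\max_i\sum_j\mathbb E_\xi E_{ij}^2$, which is of order $\sigma^2$. Applying the bound to the truncated matrices gives
$$\|E\|\le\{2\sqrt2+o_P(1)\}v,$$
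$$\|A\circ A-\mathbb E_\xi(A\circ A)\|=O_P(\sigma+b_n^2\sqrt{\log n})=O_P(\sigma^2/\sqrt{\log n}).$$
Chebyshev's inequality for the row attaining $v$ gives $\tau\ge\{3-o_P(1)\}v$. Also $\tau\le C\rho_n\sqrt n+3\|E\|$. Since $2\sqrt2/3<0.95$, the first assertions follow.

Next, let $B=M+N$ and let $M_0$ have rank at most $q$. Expanding $\|B^{\langle q\rangle}-B\|_F^2\le\|M_0-B\|_F^2$ gives
$$\|B^{\langle q\rangle}-M_0\|_F\le2\|M-M_0\|_F+2\sqrt{2q}\,\|N\|.$$
Apply this to $B=A$ and $B=A\circ A$, with $M=\mathbb E_\xi B$. Build $M_0$ from fixed finite-rank kernels approximating $m$, $s$ and $m^2$ in $L^2$. In both cases $\sqrt q\|N\|=o_P(\sigma^2)$, so $\|B^{\langle q\rangle}-M\|_F=o_P(n\rho_n)$.

It follows that the matrix in Step 2, divided by $\rho_n$, converges to $(s(\xi_i,\xi_j))$ in average absolute value. In particular $\widehat\nu/\rho_n\to\nu$. Clipping preserves the convergence, because $s$ takes values in $[\nu/\kappa,\kappa\nu]$. ∎

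### A.2 The spectral embedding

**Lemma A.2.** *Let $P$ be symmetric with $\|P\|\le C\sigma^2$. Suppose its $d$th largest eigenvalue exceeds both zero and the next eigenvalue by $\sigma^2/C$. Let $U$ contain its $d$ leading eigenvectors, let $X_0$ be an embedding, and put $Z_0=X_0(X_0^{\mathrm T}X_0)^{-1}$. If $N$ is symmetric with $\|N\|=o(\sigma^2)$, then the embedding $X$ of $P+N$ closest to $X_0$ satisfies*
$$\|X-X_0-NZ_0\|_F=O\{\sigma^{-3}(\|N\|^2+\|PNU\|)\}.$$

*Proof.* Rescale and rotate so that $\sigma=1$ and $X_0=U\Lambda^{1/2}$. Put $\eta=\|N\|^2+\|PNU\|$ and $Y=U+NU\Lambda^{-1}$. Since $U^{\mathrm T}NU=\Lambda^{-1}U^{\mathrm T}PNU=O(\eta)$, we have
$$(P+N)Y=Y\Lambda+O(\eta),\qquad Y^{\mathrm T}Y=I+O(\eta).$$

Let $(U_1,\Lambda_1)$ be the leading eigenpairs of $P+N$, and put $M=U_1^{\mathrm T}Y$. The eigengap and the first relation give $Y=U_1M+O(\eta)$ and $\Lambda_1M-M\Lambda=O(\eta)$. Dividing the latter entrywise by sums of square roots of eigenvalues gives $\Lambda_1^{1/2}M-M\Lambda^{1/2}=O(\eta)$.

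By the second relation, $M$ is within $O(\eta)$ of an orthogonal matrix $M'$. Hence the embedding $X'=U_1\Lambda_1^{1/2}M'$ equals $Y\Lambda^{1/2}+O(\eta)=X_0+NZ_0+O(\eta)$. Finally, $X'^{\mathrm T}X_0=\Lambda+O(\eta)$ has orthogonal polar factor $I+O(\eta)$, so $X=X'+O(\eta)$. ∎

**Lemma A.3.** *Almost surely, $P$ satisfies the conditions of Lemma A.2 for large $n$, and*
$$\|\sigma Z_0-[\psi]\|_F\to0,\qquad \|\sigma^{-2}P[\phi_k]-\lambda_k[\phi_k]\|\to0\quad\text{for each }k.$$
*Moreover, $\widetilde XW-X_0\simeq G[\psi]$ and $\sigma\widetilde ZW\simeq[\psi]$.*

*Proof.* By the strong law for U-statistics, almost surely $[\phi_k]^{\mathrm T}[\phi_l]\to1(k=l)$ and
$$\Big\|\sigma^{-2}P-\sum_{k\le r}\lambda_k[\phi_k][\phi_k]^{\mathrm T}\Big\|_F^2\to\sum_{k>r}\lambda_k^2 .$$
The right side is arbitrarily small for large $r$. This gives the claim about $P[\phi_k]$. The Weyl and Davis–Kahan inequalities then give the eigengap and $\|X_0/\sigma-[\chi]\|_F\to0$, which implies the claim about $Z_0$.

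Next, $\mathbb E_\xi\|PEU\|_F^2\le C\rho_n\|P\|_F^2\le C\sigma^4$. Lemma A.2 with $N=E$ yields $\widetilde XW-X_0=EZ_0+O_P(1/\sigma)$. The remaining claims follow. ∎

### A.3 Linear statistics

For $g\in L^2([0,1]^2;\mathbb R^d)$, let $L(g)$ be the $n\times d$ matrix with rows $n^{-1/2}\sum_jG_{ij}g(\xi_i,\xi_j)$. Put $\|g\|_s^2=\iint s\|g\|^2$.

**Lemma A.4.**

*(a) $\|L(g)\|_F\to\|g\|_s$ in probability.*

*(b) The variables $\|\sum_jG_{ij}g(\xi_l,\xi_j)\|^2$, indexed by $n,i,l$, are uniformly integrable.*

*(c) For fixed $i$ and almost every $\xi$, $\sum_jG_{ij}g(\xi_i,\xi_j)$ satisfies Lindeberg's condition and converges in law to $\mathrm N_d(0,\int s_{\xi_i}g_{\xi_i}g_{\xi_i}^{\mathrm T})$.*

*Proof.* First let $g$ be bounded. By (A.1), the sums in (b) have bounded fourth moments, and Lyapunov's condition holds in (c).

For (a), write $\|L(g)\|_F^2=n^{-1}\sum_iY_i$, where $Y_i=\|\sum_jG_{ij}g(\xi_i,\xi_j)\|^2$. The conditional mean tends to $\|g\|_s^2$, and each $Y_i$ has bounded conditional variance. For $i\ne l$, the variables $Y_i$ and $Y_l$ share only $G_{il}$. Conditioning on this entry shows that their covariance is at most $C\,\mathbb E_\xi G_{il}^4\to0$. Chebyshev's inequality proves (a).

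A general $g$ is a bounded function plus a remainder of arbitrarily small $L^2$ norm. By (A.1), the remainder contributes arbitrarily small second moments. For (c), use the strong law given $\xi_i$ to control it. ∎

## Appendix B. Proofs of the Main Results

### B.1 Proof of Theorem 4.4

By Lemma A.1, w.p.a.1,
$$\|G\|\le C,\qquad \|H(I-\Pi)\|\le\tau/\sigma\le C. \tag{B.1}$$
By Lemma A.3, $\sigma^{-1}H[\phi_k]\simeq\lambda_k[\phi_k]$. Applying $I-\Pi$ gives $(I-\Pi)[\phi_k]\simeq0$. The first assertion follows by $L^2$ approximation. The other two take three steps.

**Step 1: null vectors lie below the noise level.** Let $J=Q^2(I+Q^2)^{-1}$, so that
$$v^{\mathrm T}Jv=\min_y\{\|v-y\|^2+\|Qy\|^2\}.$$
Call a sequence of random vectors $v$ *quiet* if $v^{\mathrm T}Jv=o_P(1)$. Equivalently, there is $v'\simeq v$ with $Qv'\simeq0$. Sums of quiet vectors are quiet. We claim that
$$\operatorname{tr}J=o_P(n),\qquad\text{and}\qquad [g]\text{ is quiet for every }g\in\mathcal K. \tag{B.2}$$

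Put $m_r=\sum_{k\le r}\lambda_k\phi_k\otimes\phi_k$, $B_r=\sigma\sum_{k\le r}\lambda_k[\phi_k][\phi_k]^{\mathrm T}$ and $N_r=Q-B_r$. The off-diagonal entries of $N_r$ are $(\rho_n/n)^{1/2}(m-m_r)(\xi_i,\xi_j)$. For fixed $r$, its diagonal entries are $O(n^{-1/2})$. Since $B_r$ has rank at most $r$,
$$\mathbb E\operatorname{tr}J\le r+\mathbb E\|N_r\|_F^2\le n\|m-m_r\|^2+O(1).$$
Letting $r$ grow proves the first claim.

Now let $e$ be any of $g,\phi_1,\dots,\phi_r$. Then $\int(m-m_r)(u,v)e(v)\,dv=0$. Given $\xi_i$, the off-diagonal terms of $(N_r[e])_i$ are therefore independent and centered. Hence
$$\limsup_n\mathbb E\|N_r[e]\|^2\le\int e^2\sum_{k>r}\lambda_k^2\phi_k^2=:\epsilon_r(e).$$
Since $\sum_k\lambda_k^2\phi_k^2\le\sup m^2$, these numbers are finite, and $\epsilon_r(g)\to0$ by dominated convergence.

Let $y=[g]-\sum_{k\le r}c_k[\phi_k]$ be the residual from projecting $[g]$ onto the span of $[\phi_1],\dots,[\phi_r]$. Then $B_ry=0$, and $c_k=o_P(1)$ because $g\perp\phi_k$. Thus $y\simeq[g]$ and $Qy=N_ry\simeq N_r[g]$. Markov's inequality, followed by $r\to\infty$, completes the proof of (B.2).

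**Step 2: path vectors.** Fix $p\ge0$, bounded functions $a_0,\dots,a_{p-1}$, and $g\in L^2$. The associated *path vector of length $p$* is
$$w_i=n^{-1/2}\sum_{\substack{i_0=i,\ i_1,\dots,i_p\\ \text{distinct}}}g(\xi_{i_p})\prod_{k<p}a_k(\xi_{i_k})G_{i_ki_{k+1}}.$$
For $p=0$ this is $[g]$.

Consider products of centered functions of distinct entries of $G$. Given $\xi$, two such products are orthogonal unless they involve the same set of entries. In each sum below, any one set occurs a bounded number of times. The second moment of the sum is then at most a constant times the sum of the second moments.

For $p\ge1$ and any $\xi$-measurable vector $y$, this principle and (A.1) give
$$\mathbb E_\xi(y^{\mathrm T}w)^2\le Cn^{-1}\|y\|^2\|[g]\|^2. \tag{B.3}$$
Consequently $\|w\|=O_P(1)$, and $[h]^{\mathrm T}w=o_P(1)$ for every $h\in L^2$. Summing (B.3) over the eigenvectors of $J$ gives $\mathbb E_\xi w^{\mathrm T}Jw\le Cn^{-1}\|[g]\|^2\operatorname{tr}J$. By (B.2), path vectors of positive length are quiet.

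We next show that
$$Gw\simeq w^++w^-, \tag{B.4}$$
where $w^\pm$ are path vectors of lengths $p\pm1$, and $w^-=0$ if $p=0$. Split $(Gw)_i=\sum_{i_0}G_{ii_0}w_{i_0}$ according to the position of $i$ in the path $(i_0,\dots,i_p)$. The case $i=i_0$ contributes zero.

*Case 1: $i$ is not on the path.* These terms form a path vector $w^+$ exactly.

*Case 2: $i=i_k$ with $k\ge2$.* Each term involves $p+1$ distinct entries on $p+1$ indices. The expected squared norm of the resulting vector is at most $Cn^{-1}n^{p+1}n^{-(p+1)}=C/n$.

*Case 3: $i=i_1$.* These terms form a sum over paths $(i_1,\dots,i_p)$, with the additional factor
$$\beta=\sum_{j\notin\{i_1,\dots,i_p\}}G_{ij}^2\,a_0(\xi_j).$$
First replace $G_{ij}^2$ by its conditional mean. By (A.1), the error has expected squared norm at most
$$Cn^{-1}n^{p+1}(n\sigma^2)^{-1}n^{-(p-1)}=C/\sigma^2.$$
Next put $\bar a(u)=\int s_ua_0$. Hoeffding's inequality shows that $\mathbb E_\xi\beta-\bar a(\xi_i)=o_P(1)$ uniformly over paths. This error is $\xi$-measurable, so by orthogonality its contribution has norm $o_P(1)$. What remains is a path vector $w^-$ of length $p-1$, whose first function is multiplied by $\bar a$.

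This proves (B.4).

**Step 3: a contraction.** Let $\mathcal V$ consist of the sequences $v=[g]+w$, where $g\in\mathcal K$ and $w$ is a finite sum of path vectors of positive length. Every $v\in\mathcal V$ is quiet and has $\|v\|=O_P(1)$.

Apply (B.4) to $v$, and split the resulting length-zero term along $L^2=\mathcal R\oplus\mathcal K$. This gives
$$Gv\simeq[h]+v_1,\qquad h\in\mathcal R,\quad v_1\in\mathcal V.$$
The law of large numbers and (B.3) give $[h]^{\mathrm T}v_1=o_P(1)$. Therefore
$$\|v_1\|\le\|G\|\,\|v\|+o_P(1). \tag{B.5}$$

The component $[h]$ can be removed by a negligible change of $v$. Given $\epsilon>0$, choose $h_1\in\mathcal H$ with $\|h-Th_1\|\le\epsilon$. Choose $v'\simeq v$ with $Qv'\simeq0$, and put $y=v'-[h_1]/\sigma$. By Lemma A.3,
$$y\simeq v,\qquad Hy\simeq Gv-[Th_1]\simeq v_1+[h-Th_1].$$
The definition of $\Pi$ gives $\|\Pi y\|\le(\sigma/\tau)\|\Pi Hy\|$. Since $\epsilon$ is arbitrary,
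$$\|\Pi v\|\le(\sigma/\tau)\|\Pi v_1\|+o_P(1). \tag{B.6}$$

As $v_1\in\mathcal V$, we may iterate (B.5) and (B.6) any fixed number $M$ of times. This yields
$$\|\Pi v\|\le(\|E\|/\tau)^M\|v\|+o_P(1)\le0.95^M\|v\|+o_P(1).$$
Hence $\Pi v\simeq0$ for all $v\in\mathcal V$.

For $g\in\mathcal K$, both $[g]$ and $G[g]$ belong to $\mathcal V$, so $\Pi[g]\simeq0$ and $\Pi G[g]\simeq0$. Take $v'\simeq[g]$ with $Qv'\simeq0$. By (B.1),
$$H(I-\Pi)[g]\simeq(I-\Pi)Hv'\simeq(I-\Pi)G[g]\simeq G[g].\qquad∎$$

**Remark B.1.** Theorem 4.4 also holds for random functions $g_{\xi_1}$ and $h_{\xi_1}$, where $g,h\in L^2([0,1]^2)$, $g_u\in\mathcal K$ and $h_u\in\mathcal R$. To see this, approximate $u\mapsto g_u$ and $u\mapsto h_u$ in $L^2$ by maps taking finitely many values in $\mathcal K$ and $\mathcal R$. Apply the theorem to each value, and bound the remainder by (B.1).

### B.2 Proof of Theorem 4.1

We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Let $\mathcal H$ be a linear subspace of a Hilbert space. Suppose that:

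- $\log(d\mathbb P_h/d\mathbb P_0)=\Delta_{n,h}-\frac12\langle h,h\rangle$, where under $\mathbb P_0$ the finite-dimensional laws of $\Delta_{n,h}$ converge to those of a centered Gaussian process with covariance $\langle h,h'\rangle$;
- $\sqrt n\{\theta_n(h)-\theta_n(0)\}\to\langle h,\dot\theta\rangle$ for some $\dot\theta\in\overline{\mathcal H}^{\,d}$.

Then the inequality in Theorem 4.1 holds for the parameter $\theta_n(h)$, with covariance matrix $\langle\dot\theta,\dot\theta^{\mathrm T}\rangle$.

Fix $\xi$ for which Lemma A.3 and the countably many strong laws needed below hold. Write $u=\xi_1$. The truncation estimates in Lemma A.1 give, uniformly in $j$,
$$|\zeta_j|\le Cb_n/\sigma\to0,\qquad \mathbb E_\xi\zeta_j^2=\frac{1+o(1)}{n\,s(u,\xi_j)},\qquad \mathbb E_\xi(\zeta_jG_{1j})=\frac1n. \tag{B.7}$$
So (4.3) is a probability density for large $n$, and a Taylor expansion gives
$$\log\frac{d\mathbb P_h}{d\mathbb P_0}=\sum_{j\geq2}h(\xi_j)\zeta_j-\frac12\int\frac{h^2}{s_u}+o_{\mathbb P_0}(1). \tag{B.8}$$
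By Lindeberg's theorem, the first condition holds with $\langle h,h'\rangle=\int hh'/s_u$. The closure of $\mathcal H$ is $\mathcal R$.

Under $\mathbb P_h$ the mean matrix is $P+N$, with $N=e_1b^{\mathrm T}+be_1^{\mathrm T}$. Here $b$ is $\rho_n^{1/2}[h]$ with its first coordinate set to zero. We have $\|b\|=O(\sigma/\sqrt n)$ and $\|Pe_1\|=O(\sigma^2/\sqrt n)$. The latter implies $\|U^{\mathrm T}e_1\|=O(n^{-1/2})$. Thus $\|N\|^2+\|PNU\|=O(\sigma^3/n)$, and Lemmas A.2 and A.3 give
$$\sqrt n\{x_{01}(h)-x_{01}\}=\sqrt n\,Z_0^{\mathrm T}b+O(n^{-1/2})\to\int h\psi. \tag{B.9}$$

By (4.1), $\int h\psi=\int hf_u=\langle h,s_uf_u\rangle$, and $s_uf_u\in\mathcal R^d$. So $\dot\theta=s_uf_u$, and $\langle\dot\theta,\dot\theta^{\mathrm T}\rangle=V(u)$. ∎

If $\mathcal H$ is instead the space of polynomials, its closure is $L^2$ and $\dot\theta=s_u\psi$. This gives the bound $V_0$ mentioned in Section 6.

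### B.3 Proof of Corollary 4.2

By (4.2), $V_0(u)=V(u)$ exactly when $f_u=\psi$. Part (a) now follows from (4.1). For (b), the function $f_u=(\int\chi\chi^{\mathrm T}/s_u)^{-1}\chi/s_u$ satisfies (4.1), because $\int f_u\chi^{\mathrm T}=I_d=\int\psi\chi^{\mathrm T}$.

In (c) we have $s=m$. By (a), equality almost everywhere means that $m_u\mathcal R\subset\mathcal R$ for almost every $u$. These $m_u$ span $\mathcal R$, so $\mathcal R$ is closed under multiplication. Multiplication by the positive function $m_u$ is injective on $\mathcal R$, hence onto, so $1\in\mathcal R$. A $d$-dimensional unital algebra of bounded functions is spanned by the indicators of a partition into $d$ sets. Thus $m$ is a $d$-block kernel.

Conversely, for a $d$-block kernel of rank $d$, the space $\mathcal R$ contains all block-constant functions, and (a) applies. ∎

### B.4 Proof of Theorem 4.3

**Step 1: continuity of the efficient instrument.** The norms $\|f_u\|$ are uniformly bounded, since $f_u$ is a projection of $\psi$ in a norm equivalent to that of $L^2$. By (4.1),
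$$\int s_v\|f_v-f_u\|^2=\int(s_u-s_v)f_u^{\mathrm T}(f_v-f_u).$$
Hence $\|f_v-f_u\|\le C\|(s_v-s_u)f_u\|$. For fixed $u$, this tends to zero as $\|s_v-s_u\|\to0$. In particular, $f(u,v)=f_u(v)$ has a jointly measurable version in $L^2([0,1]^2)$.

Define
$$\delta(u,v)=\frac{\|s_u-s_v\|^2}{\nu^2},\qquad \omega^{(t)}(u,v)=\frac{e^{-t\delta(u,v)}}{\int e^{-t\delta(u,v')}dv'},\qquad f^{(t)}_u=\int\omega^{(t)}(u,v)f_v\,dv.$$
Since $L^2$ is separable, for almost every $u$ the set $\{v:\delta(u,v)<\epsilon\}$ has measure $\mu_\epsilon>0$ for every $\epsilon>0$. The density $\omega^{(t)}(u,\cdot)$ gives mass at most $e^{-t\epsilon}/\mu_\epsilon$ to $\{v:\delta(u,v)\ge2\epsilon\}$. Continuity and bounded convergence now give
$$r_t:=\|f^{(t)}-f\|_s\to0\qquad(t\to\infty). \tag{B.10}$$

**Step 2: one weight vector applied to all rows.** We prove that
$$\frac1n\sum_l\Big\{\|\sigma\widehat F_lW-[f_{\xi_l}]\|_F^2+\|A\widehat F_lW-X_0-G[f_{\xi_l}]\|_F^2\Big\}=o_P(1). \tag{B.11}$$
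Put $\Gamma_l=\sigma(\widetilde Z-\widehat F_l)W$. From (3.1),
$$\Pi\Gamma_l=0,\qquad (I-\Pi)D_l\widehat F_l=0,\qquad A\widehat F_lW=\widetilde XW-H\Gamma_l. \tag{B.12}$$
So $\Gamma_l$ is the $D_l$-orthogonal projection of $\sigma\widetilde ZW$ onto $\ker\Pi$, and $\|\Gamma_l\|_F\le\kappa\|\sigma\widetilde Z\|_F$.

By (B.1) and Lemma A.3, w.p.a.1 every summand in (B.11) is at most $C(1+\|[f_{\xi_l}]\|_F^2)$. These bounds are uniformly integrable. By (F1), it suffices to treat $l=1$.

Write $u=\xi_1$, $D=D_1/\rho_n$ and
$$Y=\sigma\widetilde ZW-(I-\Pi)[\gamma_u],\qquad \Delta=\Gamma_1-(I-\Pi)[\gamma_u]=Y-\sigma\widehat F_1W.$$
Lemma A.3 and Remark B.1 give $Y\simeq[f_u]$. Lemma A.1, (F1) and (F2) give $DY\simeq[s_uf_u]$. Since $s_uf_u\in\mathcal R^d$, Remark B.1 yields $(I-\Pi)DY\simeq0$.

By (B.12), $\Pi\Delta=0$ and
$$\operatorname{tr}(\Delta^{\mathrm T}D\Delta)=\operatorname{tr}\{\Delta^{\mathrm T}(I-\Pi)DY\}\le\|\Delta\|_F\,o_P(1).$$
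The diagonal of $D$ is bounded below w.p.a.1, so $\Delta\simeq0$. This handles the first term of (B.11).

Because $\Pi\Delta=0$, (B.1) also gives $H\Delta\simeq0$. By Remark B.1,
$$H\Gamma_1\simeq H(I-\Pi)[\gamma_u]\simeq G[\gamma_u].$$
With (B.12) and Lemma A.3, we obtain $A\widehat F_1W-X_0\simeq G[\psi]-G[\gamma_u]=G[f_u]$. This proves (B.11).

**Step 3: pooling with fixed $t$.** The weights $\widehat\omega^{(t)}_{il}$ and $\omega^{(t)}$ are bounded by $e^{t\kappa^2}$. By Lemma A.1 and the law of large numbers, the differences
$$\epsilon_{il}=\widehat\omega_{il}^{(t)}-\omega^{(t)}(\xi_i,\xi_l)$$
have average absolute value $o_P(1)$.

Let $\eta_{il}=\sum_jG_{ij}f(\xi_l,\xi_j)$. By (B.11), the $i$th row of $\sqrt n(\widehat X^{(t)}W-X_0)$ is
$$\frac1n\sum_l\widehat\omega_{il}^{(t)}(\eta_{il}+e_{il}),\qquad\text{where}\quad n^{-2}\sum_{i,l}\|e_{il}\|^2=o_P(1).$$
We make three replacements. Each has mean square $o_P(1)$ over the rows $i$.

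1. Drop $e_{il}$. This uses Jensen's inequality and the boundedness of the weights.
2. Replace $\widehat\omega^{(t)}_{il}$ by $\omega^{(t)}(\xi_i,\xi_l)$. The mean square error is at most $n^{-2}\sum_{i,l}\epsilon_{il}^2\|\eta_{il}\|^2$, which is $o_P(1)$ by Lemma A.4(b) and (F2).
3. The coefficient of $G_{ij}$ is now $n^{-1}\sum_l\omega^{(t)}(\xi_i,\xi_l)f(\xi_l,\xi_j)$. Replace it by $f^{(t)}(\xi_i,\xi_j)$. The difference is $\xi$-measurable with second moment $O(1/n)$, so (A.1) controls the error.

We conclude that
$$\widehat X^{(t)}W-X_0\simeq L(f^{(t)}). \tag{B.13}$$

The same replacements apply to the first term of (B.11), with $[f_{\xi_l}]$ in place of $\eta_{il}$. They give
$$\frac1n\sum_i\|\sigma\widehat F_i^{(t)}W-[f^{(t)}_{\xi_i}]\|_F^2=o_P(1).$$
Together with (B.11), Lemma A.1 and (F2), this shows that
$$\widehat r_t^{\,2}=\frac1{n^2}\sum_{i,j}s(\xi_i,\xi_j)\|(f^{(t)}-f)(\xi_i,\xi_j)\|^2+o_P(1)=r_t^2+o_P(1). \tag{B.14}$$

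**Step 4: selection.** By (B.13) and Lemma A.4(a), for each fixed $t$,
$$\|\widehat X^{(t)}W-X_0-L(f)\|_F=r_t+o_P(1).$$
By (B.14), this is at most $R_t$ w.p.a.1. Apply this to $1,\dots,t$. The triangle inequality shows that $\bar t\ge t$ w.p.a.1.

On that event, $R_{\hat t}\le R_t$ and $\|\widehat X-\widehat X^{(t)}\|_F\le2R_t$. Therefore, w.p.a.1,
$$\|\widehat XW-X_0-L(f)\|_F\le3R_t,\qquad \widehat r_{\hat t}\le R_t.$$
Now $R_t=r_t+1/t+o_P(1)$, and $t$ is arbitrary. By (B.10),
$$\widehat XW-X_0\simeq L(f),\qquad \widehat r_{\hat t}=o_P(1).$$
This is the first claim of (a). The second follows from Lemma A.4(a).

**Step 5: single rows.** By (a) and (F1),
$$\sqrt n(W^{\mathrm T}\widehat x_i-x_{0i})=\sum_jG_{ij}f_{\xi_i}(\xi_j)+o_P(1). \tag{B.15}$$
Lemma A.4(c) gives the normal limit in (b).

Applying (F1) to $\widehat r_{\hat t}^{\,2}$ gives $n\|D_i^{1/2}(F_i^*-\widehat F_i)\|_F^2=o_P(1)$. By Step 2,
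$$W^{\mathrm T}\widehat V_iW=[f_{\xi_i}]^{\mathrm T}[s_{\xi_i}f_{\xi_i}]+o_P(1)=V(\xi_i)+o_P(1).$$
This completes (b).

For (c), every subsequence has a further subsequence along which (B.15) holds conditionally on almost every $\xi$. By (B.7), the leading terms of (B.8) and (B.15) are jointly asymptotically normal, with covariance $\int hf_{\xi_1}=\int h\psi$. Le Cam's third lemma shows that $\sqrt n(W^{\mathrm T}\widehat x_1-x_{01})$ converges under $\mathbb P_h$ to $\mathrm N_d(\int h\psi,V(\xi_1))$. Subtracting (B.9) proves (c). ∎

### B.5 Proof of Proposition 4.5

In this proof eigenfunctions are indexed from zero. Let $\phi_0=1$, and let $\phi_1,\phi_2,\dots$ be the Rademacher functions. Set
$$m=\sum_{k\ge0}\lambda_k\phi_k\otimes\phi_k,\qquad s(u,v)=a(u)a(v),\qquad \frac1a=\prod_{k\ge1}(1+2^{-k}\phi_k),$$
where $\lambda_0=1$ and $0<\lambda_{k+1}\le\lambda_k/2$. With Gaussian noise, Assumption 1 holds. The true weight matrices are proportional to each other. Hence all $\widehat F_l$ equal one vector $\widehat F$, and $\widehat X=A\widehat F$. Choose signs so that $W=1$.

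We choose the eigenvalues inductively. Suppose $\lambda_0,\dots,\lambda_{k-1}$ are fixed. For large $n$, consider any admissible continuation with $\lambda_k=\tau_n/(4n)$. All estimates below are uniform over such continuations. Since $\|[\phi_l]\|=1$,
$$\Big\|A-n\sum_{l<k}\lambda_l[\phi_l][\phi_l]^{\mathrm T}\Big\|\le\tau_n/2+O_P(\sqrt n).$$
So exactly $k$ eigenvectors are retained w.p.a.1. By the Davis–Kahan theorem, their span is asymptotically that of $[\phi_0],\dots,[\phi_{k-1}]$, and $\sqrt n\widetilde Z\simeq[1]$.

By (3.1), $\sqrt n\widehat F\simeq[p/a]$, where $p$ is a fixed linear combination of $\phi_0,\dots,\phi_{k-1}$ with $\int p/a=1$. Under the density $1/a$, the Rademacher functions are independent, and $\phi_k$ has mean $2^{-k}$. Therefore $y=\sqrt n(\widehat F-\widetilde Z)$ satisfies $[\phi_k]^{\mathrm T}y\to2^{-k}$ in probability.

For $l\neq k$ we have $\mathbb E|[\phi_l]^{\mathrm T}[\phi_k]|\le n^{-1/2}$. Hence $A[\phi_k]=n\lambda_k[\phi_k]+O_P(\sqrt n)$, and
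$$\|\widehat X-\widetilde X\|\ge n^{-1/2}|[\phi_k]^{\mathrm T}Ay|\ge\sqrt n\,\lambda_k\{2^{-k}-o_P(1)\}-O_P(1). \tag{B.16}$$
Here $\sqrt n\lambda_k=\tau_n/(4\sqrt n)\to\infty$. Choose $n_k>n_{k-1}$ so large that $\tau_{n_k}/(4n_k)\le\lambda_{k-1}/2$, and the left side of (B.16) exceeds $k$ with probability at least $1-1/k$. Fix $\lambda_k=\tau_{n_k}/(4n_k)$.

In the resulting model, $\|\widetilde X-X_0\|=O_P(1)$ by Lemma A.3. The first claim follows along $(n_k)$. If a fixed number $k$ of eigenvectors is retained, the gap $\lambda_{k-1}>\lambda_k$ gives the same limiting span. Then (B.16) holds with $\lambda_k$ fixed, which proves the second claim. ∎

### B.6 Proof of Theorem 4.6

We have $x_{0i}=Z_0^{\mathrm T}Pe_i=O_P(1)$. By Theorem 4.3, $\widehat x_i$, $\widehat V_i$ and $\widehat V_i^{-1}$ are $O_P(1)$. The posterior density of $z=\sqrt n\,\widehat V_i^{-1/2}(x-\widehat x_i)$ is proportional to
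$$e^{-\|z\|^2/2}\,\pi(\widehat x_i+n^{-1/2}\widehat V_i^{1/2}z)/\pi(\widehat x_i).$$
When $\widehat x_i$ and $\widehat V_i$ range over bounded sets, the ratio of prior densities is bounded and tends to one locally uniformly in $z$. By dominated convergence, the posterior law of $z$ tends to $\mathrm N_d(0,I_d)$ in total variation and in its first two moments, in probability.

Together with $W^{\mathrm T}\widehat V_iW\to V(\xi_i)$, this proves (a). It also gives $x_i^*=\widehat x_i+o_P(n^{-1/2})$ and $n\Sigma_i^*=\widehat V_i+o_P(1)$. Part (b) follows from Theorem 4.3(b). ∎

## References

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2479–2506.

Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *Ann. Statist.* 10, 1224–1233.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34, 305–334.

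Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Ann. Statist.* 43, 177–214.

Chernozhukov, V., Hansen, C., Liao, Y. and Zhu, Y. (2023). Inference for low-rank models. *Ann. Statist.* 51. arXiv:2107.02602.

Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *J. Econometrics* 115, 293–346.

Choi, J., Kwon, H. and Liao, Y. (2023). Inference for low-rank models without estimating the rank. arXiv:2311.16440.

Huang, C. and Gu, Y. (2026). From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.

Kruskal, W. (1968). When are Gauss–Markov and least squares estimators identical? A coordinate-free approach. *Ann. Math. Statist.* 39, 70–75.

Lei, J. (2021). Network representation using graph root distributions. *Ann. Statist.* 49, 745–768.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

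Li, J., Simchi-Levi, D. and Sun, W. W. (2026). LLM evaluation as tensor completion: low rank structure and semiparametric efficiency. arXiv:2604.05460.

Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *Proc. 46th ACM Symposium on Theory of Computing*, 694–703.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* 55, 875–891.

Taing, R. and Levin, K. (2026). On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.

Tang, M. and Cape, J. (2025). Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Xie, F. (2021). Entrywise limit theorems of eigenvectors for signal-plus-noise matrix models with weak signals. arXiv:2106.09840.

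Xie, F. and Wu, D. (2022). Eigenvector-assisted statistical inference for signal-plus-noise matrix models. arXiv:2203.16688.

Xie, F. and Xu, Y. (2023). Efficient estimation for random dot product graphs via a one-step procedure. *J. Amer. Statist. Assoc.* 118. arXiv:1910.04333.
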